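# A sharp logarithmic Pohozaev inequality and a priori estimates for the Neumann problem with non-linearity beyond Trudinger growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Neumann problem for $-\Delta y+y=F'(y)+g$ in a bounded $C^{1,1}$ domain of $\mathbb R^N$, $N\ge2$, where $F\in C^1(\mathbb R)$ is non-negative and non-decreasing and $g\in L^2$. We prove that every stationary weak solution, in particular every solution with $\Delta y\in L^2$, satisfies
$$\|y\|_{H^1}^2\le(2+\varepsilon)\int F(y)\log^+F(y)\,dx+K\big(1+\|F'(y)\|_{L^1}^2+\|g\|_{L^2}^2\big),$$
where $K$ depends only on the domain and on $\varepsilon>0$. If $F$ is unbounded and $\liminf_{s\to\infty}sF'/(F\log F)>2$, it follows that the stationary solutions with $g$ in a closed ball of $L^2$ form a compact subset of $H^1$. No star-shapedness, symmetry or stability is assumed. The number 2 is optimal in both statements: on a suitable smooth convex domain the a priori bound fails when $F'(s)=se^{s^2}$ for large $s$.

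**MSC:** Primary 35B45; 35J61; secondary 35J25; 31B15; 49J20

**Keywords:** a priori estimate; Pohozaev inequality; supercritical growth; stationary solution; fictitious control

## 1 Introduction

This paper deals with the Neumann boundary value problem (BVP)
$$-\Delta y+y=f(y)+g\quad\text{in }\Omega,\tag{1.1}$$
$$\frac{\partial y}{\partial\nu}=0\quad\text{on }\partial\Omega.\tag{1.2}$$
Throughout, $\Omega\subset\mathbb R^N$ ($N\ge2$) is a bounded $C^{1,1}$ domain, $g\in L^2(\Omega)$, and $f=F'$, where $F\in C^1(\mathbb R)$ satisfies $F\ge0$ and $F'\ge0$.

When $f$ grows rapidly, integrating the equation bounds $f(y)$ in $L^1$, but a bound for $y$ in $H^1$ requires much more. For the Dirichlet problem in a star-shaped domain with $N\ge3$ it comes from the Pohozaev identity [2], on which Casas, Kavian and Puel [3] built a control theory for the exponential non-linearity. Kogut, Manzo and Putchenko [1] carried this programme over to (1.1)-(1.2). They assumed that $N\ge3$, that $\Omega$ is star-shaped about a point $x_0$, that $F\le C_Ff$, and that $g\in L^p$ with $p>2$. The case $p=2$ was left open.

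The a priori estimate in [1] rests on the inequality
$$\Big(\frac N2-1\Big)\int_\Omega|\nabla y|^2+\frac N2\int_\Omega y^2\le N\int_\Omega F(y)-\int_\Omega g\,(x-x_0,\nabla y),\tag{1.3}$$
stated in [1], Proposition 3.1, for solutions with $\Delta y\in L^2$. Under the Neumann condition, however, the boundary integral of $|\nabla y|^2(x-x_0,\nu)$ enters the Pohozaev identity with the unfavourable sign. We show in Section 6 that (1.3) and the resulting estimate are both false.

Our purpose is to find what replaces (1.3). The answer costs one logarithm. For every $F$ as above, every $\varepsilon>0$ and every stationary solution (Definition 2.1), we prove
$$\|y\|_{H^1(\Omega)}^2\le(2+\varepsilon)\int_\Omega F(y)\log^+F(y)\,dx+K(\Omega,\varepsilon)\big(1+\|f(y)\|_{L^1(\Omega)}^2+\|g\|_{L^2(\Omega)}^2\big).\tag{1.4}$$
This gives an a priori bound, and strong compactness in $H^1(\Omega)$, for stationary solutions whenever
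$$\lim_{s\to+\infty}F(s)=+\infty,\qquad\liminf_{s\to+\infty}\frac{sf(s)}{F(s)\log F(s)}>2.\tag{1.5}$$
Examples are $F(s)=\exp(s^\alpha)$ for large $s$ with $\alpha>2$, and $F(s)=\exp(e^s)$. The threshold in (1.5) is the Trudinger growth of dimension two, whatever the value of $N$, and the bound can fail at that threshold. For slower growth, such as $F(s)=e^s$, inequality (1.4) holds but does not by itself bound the energy.

Energy bounds for arbitrary non-negative non-linearities are known for stable solutions; see Cabré, Figalli, Ros-Oton and Serra [4]. Without stability, in the plane, there are the estimates of Brezis and Merle [5] for $e^y$, and the bound of Hu, Wu and Zou [6] for positive Trudinger–Moser critical points on simply connected domains. Stationary solutions of $-\Delta u=e^u$ in higher dimensions were studied by Da Lio [7] and by Fu, Wang, Wang and Wu [8].

The closest estimate to (1.4) that we know in higher dimensions is [8], Corollary 3.8. It bounds the energy using the square of $\|D^2u\|_{L^1}$, and so involves the square of $\int f\log^+f$, which cannot be absorbed for large solutions. For $N=2$, stationarity expresses $(\partial_zy)^2$ through the Beurling transform of $F(y)$, and (1.4) is akin to the sharp $L\log L$ estimate that follows from Astala's theorem [9]. Our proof does not use that theorem.

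We write the domain variations as a double integral against $f(y(x))f(y(z))$. This form of the virial identity is classical in astrophysics [10], and it also gives energy bounds in recent work on the subcritical Lane–Emden system (see [11]). We test it with a convex function that has a small gradient and has Laplacian one on a prescribed small set. This step is a quantitative, one-sided relative of the rank theorems for divergence-free measures in [12, 13]. Convex test functions for positive tensors were used by Serre [14].

The paper is arranged in the following way. Section 2 defines the solutions and localizes the problem. Section 3 contains three auxiliary lemmas, which are used in Section 4 to estimate the energy at small scales. The main results, Theorems 5.1 and 5.2, are proved in Section 5, and Section 6 shows that they are sharp. Section 7 returns to the approximation scheme of [1].

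## 2 Stationary solutions and reduction to a local problem

We put $\mathcal T(q)=q\otimes q-\frac12|q|^2\,\mathrm{Id}$ for $q\in\mathbb R^N$.

**Definition 2.1** A function $y\in H^1(\Omega)$ is a *weak solution* of (1.1)-(1.2) if $f(y)\in L^1(\Omega)$ and
$$\int_\Omega\big[(\nabla y,\nabla\varphi)+y\varphi\big]=\int_\Omega(f(y)+g)\varphi,\qquad\forall\varphi\in C_0^\infty(\mathbb R^N).\tag{2.1}$$
It is a *stationary solution* if, in addition, $F(y)\in L^1(\Omega)$ and
$$\int_\Omega\big[\mathcal T(\nabla y):DX+F(y)\operatorname{div}X\big]=\int_\Omega(g-y)(\nabla y,X)\tag{2.2}$$
for every Lipschitz vector field $X$ on $\overline\Omega$ that is tangent to $\partial\Omega$.

**Lemma 2.2** *Let $y$ be a weak solution. Then (2.1) holds for all $\varphi\in H^1(\Omega)$, and $\|y\|_{L^1}\le\|f(y)\|_{L^1}+\|g\|_{L^1}$. If $\Delta y\in L^2(\Omega)$, then $y$ is stationary.*

*Proof* Bounded $\varphi\in H^1$ are admissible by approximation. Since $f\ge0$, truncation and monotone convergence give the general case, as in [1], Lemma 2.4. The $L^1$ bound follows by taking $\varphi=\max(-1,\min(ky,1))$ and letting $k\to\infty$.

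If $\Delta y\in L^2$, then $f(y)\in L^2$, so $y\in H^2(\Omega)$ by elliptic regularity [17]. Truncation and the Poincaré inequality give $F(y)\in W^{1,1}(\Omega)$, with gradient $f(y)\nabla y$. Multiplying (1.1) by $(\nabla y,X)$ and integrating by parts yields (2.2). □

In Sections 2–5 we assume $N\ge3$. If $N=2$, a stationary solution is also one on $\Omega\times(\mathbb R/\mathbb Z)$, where the arguments below apply unchanged.

Fix $0<\varepsilon<1/(10N)$. The letter $C$ denotes constants depending only on $N$, and $C_\varepsilon$ may also depend on $\varepsilon$. Constants $K$ may further depend on charts, cut-off functions and other fixed parameters. Up to and including Theorem 5.1, no constant depends on $F$, $g$ or the solution.

**Lemma 2.3** *The set $\overline\Omega$ is covered by finitely many charts with the following property. Each chart carries a ball $B$, a symmetric Lipschitz matrix $a$ and a Lipschitz function $b$ on $B$, with $|a-\mathrm{Id}|+|b-1|\le\varepsilon$. Let $u$ and $h/b$ denote a stationary solution $y$ and the function $g-y$, read in the chart and extended evenly in the case of a boundary chart. Put $\mu=bf(u)$ and $P=bF(u)$. Then*
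$$-\operatorname{div}(a\nabla u)=\mu+h\quad\text{in }B,\tag{2.3}$$
*and, for every Lipschitz field $X$ with compact support in $B$,*
$$\Big|\int_B\Big[(DX\,a\nabla u,\nabla u)-\Big(\tfrac12(a\nabla u,\nabla u)-P\Big)\operatorname{div}X\Big]\Big|\le K\int_B\big(|\nabla u|^2+P+h^2\big)|X|.\tag{2.4}$$

*Proof* In the interior take $a=\mathrm{Id}$ and $b=1$. Near a boundary point, write $\partial\Omega$ as the graph of $\phi$ with $\nabla\phi(0)=0$. Let $n$ be the inner unit normal, which is Lipschitz. With a mollifier $\omega$, set
$$\Psi(\xi,t)=(\xi,\phi(\xi))+t\int\omega(\zeta)\,n(\xi-t\zeta)\,d\zeta,\qquad t\ge0.$$
The first derivatives of the last term are averages of $n(\xi-t\zeta)$ against fixed smooth kernels, so $\Psi\in C^{1,1}$. Moreover, $D\Psi(0)=\mathrm{Id}$ and $\partial_t\Psi(\xi,0)=n(\xi)$.

On a small half-ball put $b=\det D\Psi$ and $a=b(D\Psi^TD\Psi)^{-1}$. Since $a^{iN}=0$ on $\{t=0\}$ for $i<N$, the reflected coefficients are Lipschitz, and (2.3) follows from (2.1).

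By symmetry, only the part of $X$ that commutes with the reflection contributes to the left side of (2.4). This part is tangent to $\{t=0\}$, so its push-forward by $\Psi$ is admissible in (2.2). The derivative of the push-forward is $D\Psi\,DX\,D\Psi^{-1}+O(|X|)$, and (2.4) follows. □

## 3 Auxiliary results on convex functions and Newtonian energy

We begin with the test function. The proof combines Perron's method, Aleksandrov's estimate, and the fact that convex envelopes preserve supersolutions (compare [15]).

**Lemma 3.1** *Let $1\le d\le N$ and $\kappa>0$, and let $Z\subset\mathbb R^d$ be open with $|Z|\le\kappa^d$. There is a convex function $\Phi$ on $\mathbb R^d$ with Lipschitz gradient such that*
$$\Delta\Phi\le1\ \text{ a.e.},\qquad\Delta\Phi=1\ \text{ a.e. in }Z,\qquad|\nabla\Phi|\le C\kappa\ \text{ in }B_2.$$

*Proof* If $\kappa>1/d$, take $\Phi=|x|^2/(2d)$. Otherwise put $\Phi_0=\kappa|x|^2/2$. A convex function with $\Delta\Phi\le1$ in distributions satisfies $0\le D^2\Phi\le\mathrm{Id}$. Let $\mathcal K$ be the set of such functions for which $\Phi_0-\Phi$ is non-negative and bounded, and
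$$\det D^2\Phi\le\mathbf 1_Z\quad\text{a.e. in }\{\Phi<\Phi_0\}.\tag{3.1}$$
This set contains $\Phi_0$.

*Step 1.* Let $\Phi\in\mathcal K$, and suppose $m=\Phi_0(x_0)-\Phi(x_0)>0$. If $|p-\kappa x_0|^2<2\kappa m$, then
$$\Phi(x_0)-(p,x_0)<\min_x\big[\Phi_0(x)-(p,x)\big].$$
Hence $\Phi-(p,\cdot)$ attains its minimum in $\{\Phi<\Phi_0\}$, and $p$ belongs to the image of this set under $\nabla\Phi$. The area formula and (3.1) give $(\kappa m)^{d/2}\le C|Z|$. Thus $\Phi_0-C\kappa\le\Phi\le\Phi_0$, and convexity gives $|\nabla\Phi|\le C\kappa$ in $B_2$.

By these bounds and the weak continuity of Monge–Ampère measures, $\mathcal K$ is compact for locally uniform convergence. Let $\Phi$ minimize $\int\Phi\,e^{-|x|^2}dx$ over $\mathcal K$.

*Step 2.* Suppose that $\Phi$ is twice differentiable at $x_0\in Z$ and that $\Delta\Phi(x_0)<1$. Let $q$ be its second-order Taylor polynomial at $x_0$ plus $\beta(|x-x_0|^2-r^2/2)$. Choose first $\beta>0$ and then $r>0$ so small that
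$$\Delta q\le1,\qquad\overline B_r(x_0)\subset Z,\qquad q>\Phi\ \text{ on }\partial B_r(x_0).$$
Put $w=\min(\Phi,q)$ in $B_r(x_0)$ and $w=\Phi$ elsewhere. Then $w-|x|^2/(2d)$ is superharmonic and $w(x_0)<\Phi(x_0)$.

Let $\widetilde\Phi$ be the convex envelope of $w$. Its difference from $\Phi_0$ is bounded. For $s>0$, the mean of $\widetilde\Phi$ over $\partial B_s(x)$, minus $s^2/(2d)$, is a convex function of $x$ that lies below $w$. It therefore lies below $\widetilde\Phi$, which means that $\Delta\widetilde\Phi\le1$.

Where $\widetilde\Phi<w$, we have $\det D^2\widetilde\Phi=0$ a.e., since otherwise a tangent plane could be raised. On $\{\widetilde\Phi=w\}\setminus Z$ we have $\widetilde\Phi=\Phi$, so the two Hessians agree a.e. there. Hence $\widetilde\Phi\in\mathcal K$, which contradicts minimality. □

Let $\sigma_N=|\partial B_1|$ and $\Gamma(x)=|x|^{2-N}/((N-2)\sigma_N)$. By a *density* we mean a non-negative integrable function with compact support. For a density $\mu$, put
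$$I_{r',r}[\mu]=\iint_{r'\le|x-z|<r}\Gamma(x-z)\mu(x)\mu(z)\,dx\,dz,\qquad I[\mu]=I_{0,\infty}[\mu].$$
These quantities are monotone and superadditive in $\mu$. Recall that $I[\mu]=\int|\nabla(\Gamma*\mu)|^2$ is the squared norm of $\mu$ in the dual of $\dot H^1(\mathbb R^N)$. If $I[\mu]<\infty$, we define the non-negative matrix
$$S[\mu]=\frac1{2\sigma_N}\iint\frac{(x-z)\otimes(x-z)}{|x-z|^N}\,\mu(x)\mu(z)\,dx\,dz.$$

**Lemma 3.2** *Let $\mu$ be a density with $I[\mu]<\infty$, and let $v=\Gamma*\mu$. For every Lipschitz field $X$ on $\mathbb R^N$,*
$$-\int\mathcal T(\nabla v):DX=\frac1{2\sigma_N}\iint\frac{(X(x)-X(z),\,x-z)}{|x-z|^N}\,\mu(x)\mu(z)\,dx\,dz.\tag{3.2}$$
*In particular, $S[\mu]=\frac12I[\mu]\,\mathrm{Id}-\int\nabla v\otimes\nabla v$.*

*Proof* For bounded $\mu$, of any sign, $\operatorname{div}\mathcal T(\nabla v)=-\mu\nabla v$ and $|\nabla v|=O(|x|^{1-N})$ at infinity. So the left side equals $-\int\mu(\nabla v,X)$. Inserting $\nabla\Gamma(x)=-x/(\sigma_N|x|^N)$ and symmetrizing gives (3.2). In general, apply this to $\min(\mu,k)$ and use dominated convergence, which also gives $I[\mu-\min(\mu,k)]\to0$. The last assertion is the case of linear $X$. □

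For a symmetric matrix $S\ge0$ and a subspace $W$, let $\lambda_W(S)$ be the minimum of $(S\xi,\xi)$ over unit vectors $\xi\in W$. For $j=1,2$, let $\Lambda_j(S)$ be the mean of $\lambda_W(S)$ over all subspaces $W$ of codimension $j$, with respect to the rotation-invariant probability.

**Lemma 3.3** *Let $\mu$ be a density with $I[\mu]<\infty$, and let $0<r'<r$. Then*
$$I_{r',r}[\mu]\le\Big((4+C\varepsilon)\log\frac r{r'}+C_\varepsilon\Big)\Lambda_1(S[\mu]),\qquad I[\mu]\le C\Lambda_2(S[\mu]).\tag{3.3}$$

*Proof* Choose coordinates in which $S=S[\mu]$ is diagonal, with entries $\lambda_1\le\dots\le\lambda_N$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}$.

*Step 1.* The third largest eigenvalue of $\int\nabla v\otimes\nabla v$ is at most $I[\mu]/3$. Hence $\lambda_3\ge I[\mu]/6$ by Lemma 3.2. Also, $S$ dominates $\lambda_{j+1}$ times a projection with $j$-dimensional kernel, and almost every $W$ of codimension $j$ meets this kernel only at $0$. So $\lambda_{j+1}\le C\Lambda_j(S)$, and the second inequality in (3.3) follows.

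*Step 2.* We claim that
$$I_{r',r}[\mu]\le(1+C\varepsilon)\Big(2\log\frac r{r'}+C_\varepsilon\Big)(\lambda_1+\lambda_2).\tag{3.4}$$
The number $\tau=\lambda_1+\lambda_2$ is the double integral of $\mu(x)\mu(z)$ against the kernel $G(x-z)$, where $G(x)=|x'|^2/(2\sigma_N|x|^N)$. By monotone convergence it suffices to prove (3.4) for bounded $\mu$, with $\tau$ defined by this integral.

Lemma 3.2 for signed functions shows that $\widehat G(k)=|k''|^2/|k|^4$. Thus
$$\tau=\int\frac{|k''|^2}{|k|^4}\,dm,\qquad dm=(2\pi)^{-N}|\widehat\mu(k)|^2dk.$$
Since $\mu\ge0$, replacing $G$ by $Ge^{-|x'|^2/4t}$ can only decrease the double integral. The Fourier transform of this product is
$$\frac t\pi\int_{\mathbb R^2}\frac{|k''|^2\,e^{-t|k'-q|^2}}{(|k''|^2+|q|^2)^2}\,dq\ \ge\ te^{-t|k'|^2}\int_0^\infty\frac{e^{-t|k''|^2s}}{(1+s)^2}\,ds\ \ge\ te^{-t|k|^2}\big(1-\varepsilon-C_\varepsilon t|k''|^2\big).$$
The first inequality comes from averaging over $\pm q$. The second holds because the integral in $s$ is positive and tends to $1$ as $t|k''|^2\to0$.

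Integrate against $dm\,dt/t$ for $t_1<t<t_2$, and use $\int_0^\infty te^{-t|k|^2}dt=|k|^{-4}$. With $p_t$ the heat kernel, we obtain
$$\tau\log\frac{t_2}{t_1}\ge(1-\varepsilon)\int_{t_1}^{t_2}\!\!\int(p_t*\mu)\,\mu\,dx\,dt-C_\varepsilon\tau.$$
Take $t_1=r'^2/L$ and $t_2=Lr^2$. Since $\Gamma=\int_0^\infty p_t\,dt$, scaling shows that $\Gamma\le(1+\varepsilon)\int_{t_1}^{t_2}p_t\,dt$ on $\{r'\le|x|<r\}$ when $L=L(N,\varepsilon)$ is large. This proves (3.4).

*Step 3.* For $0\le t\le1$, let $S_{t,L}=\operatorname{diag}(t,1-t,L,\dots,L)$. Almost every hyperplane $W$ meets $\mathbb R^2\times\{0\}$ in a line, whose unit direction $\xi$ is uniformly distributed. As $L\to\infty$, $\lambda_W(S_{t,L})$ increases to $t\xi_1^2+(1-t)\xi_2^2$. Hence $\Lambda_1(S_{t,L})$ increases to $1/2$, uniformly in $t$ by Dini's theorem.

There is therefore $L=L(N,\varepsilon)$ such that $\lambda_3\ge L(\lambda_1+\lambda_2)$ implies $\lambda_1+\lambda_2\le(2+\varepsilon)\Lambda_1(S)$. In that case (3.4) gives the first inequality in (3.3). In the opposite case, Step 1 gives
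$$I_{r',r}[\mu]\le6\lambda_3\le12L\lambda_2\le C_\varepsilon\Lambda_1(S).\qquad\square$$

## 4 Estimates for the energy at small scales

In this section $u\in H^1(B)$ satisfies (2.3) and (2.4), with $\mu,P\in L^1(B)$ and $h\in L^2(B)$. We write $F$ for $F(u)$. For a cube $Q$, its centre is $x_Q$, and $\mu_Q=\mu\mathbf 1_Q$.

Let $\chi$ be a cut-off function. Testing (2.3) with $\chi$ and with $\chi\varphi$, $\varphi\in\dot H^1$, and using Sobolev's inequality, we find for compact $E\subset B$ that
$$\Big(\int_E\mu\Big)^2+I[\mu\mathbf 1_E]\le K\int_B(|\nabla u|^2+h^2).\tag{4.1}$$

**Proposition 4.1** *Let $j\in\{1,2\}$, $0<\delta\le1$, $A\ge0$, $R\le1$ and $B_{7R}(x_0)\subset B$. Let $0\le\psi\le1$ be supported in $B_R(x_0)$, with Lipschitz constant at most $K/R$. Consider at most $\delta(R/\rho)^{N-j}$ disjoint cubes $Q$ of side $\rho\le R/(2N)$ with centres in $B_R(x_0)$. Put*
$$\mathcal R=\int_{\{F>A\}}\psi F+K\big(\delta^{1/(2N)}+R\big)\Big(AR^N+\int_{B_{7R}(x_0)}(|\nabla u|^2+F+h^2)\Big).$$
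*If $j=1$, then for all $0<r'<r$,*
$$\sum_Q\psi(x_Q)\,I_{r',r}[\mu_Q]\le\Big((4+C\varepsilon)\log\frac r{r'}+C_\varepsilon\Big)\mathcal R.\tag{4.2}$$
*If $j=2$, then*
$$\sum_Q\psi(x_Q)\,I[\mu_Q]\le C\mathcal R.\tag{4.3}$$

*Proof* *Step 1.* Substitute $x=x_0+2R\,a(x_0)^{1/2}\xi$, multiply $\mu$, $h$ and $P$ by $4R^2$, and keep the same letters. The sets $Q$ become parallelepipeds of diameter at most $C\rho/R$. They lie in $B_1$, as does the support of $\psi$. Equation (2.3) now holds in $B_3$ with $|a-\mathrm{Id}|\le KR$. Put
$$\mathcal D=\int_{B_3}\big(|\nabla u|^2+P+R^{-2}h^2\big),\qquad v=\Gamma*(\mu\mathbf 1_{B_2}).$$
By (4.1), $(\int_{B_2}\mu)^2+\int|\nabla v|^2\le K\mathcal D$.

Let $w\in H_0^1(B_2)$ solve $-\Delta w=\operatorname{div}((a-\mathrm{Id})\nabla u)+h$. Then $\int|\nabla w|^2\le KR^2\mathcal D$. The function $H=u-v-w$ is harmonic in $B_2$, so $|\nabla H|^2\le K\mathcal D$ in $B_1$. Moreover,
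$$\operatorname{div}\big[\mathcal T(\nabla v+\nabla H)-\mathcal T(\nabla v)\big]=-\mu\nabla H\quad\text{in }B_2.$$
Consequently (2.4) gives, for Lipschitz $X$ supported in $B_1$,
$$\Big|\int P\operatorname{div}X+\int\mathcal T(\nabla v):DX\Big|\le K\big(R\|X\|_{W^{1,\infty}}+\|X\|_{L^\infty}\big)\mathcal D.\tag{4.4}$$

*Step 2.* Fix a subspace $W$ of dimension $d=N-j$. Put $\kappa=\delta^{1/(2N)}$ and $\ell=\rho/(R\kappa)$. If there are $n\ge1$ cubes, then $n\ell^d\le\delta\kappa^{-d}\le\kappa^d$. In particular, $\rho/R\le\ell\le\kappa$.

Let $Z\subset W$ be the union of the open balls of radius $\ell$ about the projections of the points $x_Q$. Then $|Z|\le C\kappa^d$. Apply Lemma 3.1, mollify at scale $\ell$, and extend the result to $\mathbb R^N$ constantly along $W^\perp$. We obtain a smooth convex function $\Phi$ with
$$\Delta\Phi\le1,\qquad\Delta\Phi(x_Q)=1,\qquad|D^3\Phi|\le C/\ell,\qquad|\nabla\Phi|\le C\kappa\ \text{ in }B_1.$$

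Take $X=\psi\nabla\Phi$. Then $|X|\le C\kappa$ and $|DX-\psi D^2\Phi|\le K\kappa$. Integration along segments gives
$$(X(x)-X(z),x-z)\ge-K\kappa|x-z|^2\qquad\text{for all }x,z.$$
If $x$ and $z$ lie in the same $Q$, it gives the stronger bound
$$(X(x)-X(z),x-z)\ge\psi(x_Q)\big(D^2\Phi(x_Q)(x-z),x-z\big)-K\kappa|x-z|^2.$$
The matrix $D^2\Phi(x_Q)$ is non-negative, has trace one, and has range in $W$. Hence $D^2\Phi(x_Q):S\ge\lambda_W(S)$ for every $S\ge0$. From (3.2) and (4.4) we conclude that
$$\sum_Q\psi(x_Q)\,\lambda_W(S[\mu_Q])\le\int P\psi\,\Delta\Phi+K(\kappa+R)\mathcal D.$$

*Step 3.* We have $0\le\Delta\Phi\le1$ and $\int\psi\Delta\Phi=-\int(\nabla\psi,\nabla\Phi)\le K\kappa$. Therefore
$$\int P\psi\,\Delta\Phi\le\int_{\{F>A\}}\psi P+K\kappa R^2A.$$
The resulting bound does not depend on $W$. We average over $W$ and apply Lemma 3.3 to each $\mu_Q$.

On returning to the original variables, the energies and the integral of $P$ are multiplied by $(2R)^{N-2}(1+O(\varepsilon))$, and $b=1+O(\varepsilon)$. The distortion of distances adds at most $\log4$ to $\log(r/r')$. This proves (4.2) and (4.3). □

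We now sum over scales.

**Proposition 4.2** *Let $0\le\eta\le1$ be Lipschitz with compact support in $B$, let $\theta>0$, and put $c=\varepsilon/(32N)$. There are $r_*>0$ and $K$, independent of $u$, $h$ and $F$, such that for $0<r\le r_*$,*
$$I_{0,r}[\eta\mu]\le\int_{\{F>r^{-c}\}}\big((2+C\varepsilon)\eta^2+\theta\big)F\log F+Kr^c\mathcal E,\tag{4.5}$$
*where $\mathcal E=1+M^2+\int_B(|\nabla u|^2+F+h^2)$ and $M=\int_B\mu$.*

*Proof* Fix $J\ge1$, to be chosen at the end. For small $s$ we estimate $I^s[\eta\mu]$, where $I^s=I_{se^{-J},s}$.

*Step 1.* Put $\rho=s/\varepsilon$. Two points at distance less than $s$ lie in the same cube of a randomly translated grid of side $\rho$ with probability at least $1-N\varepsilon$. So, for some grid,
$$I^s[\eta\mu]\le(1+C\varepsilon)\sum_Q\eta(x_Q)^2I^s[\mu_Q]+Ks\,\mathcal E.$$
Here $Q$ runs over the cubes that meet $\operatorname{supp}\eta$. The error from freezing $\eta$ was estimated by (4.1).

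Call $Q$ *heavy* if $\int_Q\mu>M\rho^{N-2}s^{\varepsilon/4}$. There are at most $\rho^{2-N}s^{-\varepsilon/4}$ heavy cubes. Since $I^s[\mu_Q]\le Ks^{2-N}(\int_Q\mu)^2$, all other cubes together contribute at most $Ks^{\varepsilon/4}M^2$.

*Step 2.* Put $R=s^{1-\varepsilon}$. Take a partition of unity $\{\psi_l\}$ subordinate to balls $B_R(x_l)$, such that $|\nabla\psi_l|\le C/R$ and the balls $B_{7R}(x_l)$ have overlap at most $C$. Insert $1=\sum_l\psi_l(x_Q)$ in the sum over heavy cubes.

Let $n_l$ be the number of heavy cubes centred in $B_R(x_l)$. Call $l$ *sparse* if
$$1\le n_l\le(R/\rho)^{N-2}s^{-\varepsilon/2},$$
and *crowded* if $n_l$ is larger.

For sparse $l$, apply (4.2) with
$$\psi=\psi_l\eta^2,\qquad\delta=s^{\varepsilon/2}/\varepsilon,\qquad A=s^{-\beta},\qquad\beta=2-(N+1)\varepsilon.$$
There are at most $Cs^{2-N-\varepsilon/4}$ sparse indices, so the terms $AR^N$ add up to at most $Cs^{3\varepsilon/4}$. The sparse indices thus contribute at most
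$$\big((4+C\varepsilon)J+C_\varepsilon\big)\int_{\{F>s^{-\beta}\}}\eta^2F+Ks^c\mathcal E.$$

*Step 3.* There are at most $CR^{2-N}s^{\varepsilon/4}$ crowded indices. Group the cubes $Q$ into a coarser grid whose side lies in $[R,2R]$. The heavy cubes centred in crowded balls are contained in at most $CR^{2-N}s^{\varepsilon/4}$ coarse cubes $Q'$. By superadditivity, their contribution is at most $\sum_{Q'}I[\mu_{Q'}]$.

We estimate this sum by (4.3), using a partition of unity at the scale $R'=s^{\varepsilon/(8N)}$. The number of cubes permits $\delta=Cs^{\varepsilon/8}$, and then $\delta^{1/(2N)}+R'\le Cs^{2c}$. Taking $A=s^{-c}$, we obtain
$$\sum_{Q'}I[\mu_{Q'}]\le C\int_{\{F>s^{-c}\}}F+Ks^c\mathcal E.$$

*Step 4.* Since $\beta>c$, we have shown for all small $s$ that
$$I^s[\eta\mu]\le(4+C\varepsilon)J\int_{\{F>s^{-\beta}\}}\eta^2F+C_\varepsilon\int_{\{F>s^{-c}\}}F+Ks^c\mathcal E,$$
where $C_\varepsilon$ does not depend on $J$.

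Sum over $s=re^{-iJ}$, $i\ge0$, with $r\le e^{-J}$. For $\sigma\in\{c,\beta\}$, a given point satisfies $F>s^{-\sigma}$ for at most $\log^+F/(\sigma J)$ values of $i$, and for none if $F\le r^{-c}$. Since $(4+C\varepsilon)/\beta\le2+C\varepsilon$, the choice $J\ge C_\varepsilon/(c\theta)$ gives (4.5). □

## 5 The logarithmic inequality and a priori estimates

**Theorem 5.1** *Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^{1,1}$ domain, and let $\varepsilon>0$. There is a constant $K(\Omega,\varepsilon)$ such that (1.4) holds for every non-negative non-decreasing $F\in C^1(\mathbb R)$, every $g\in L^2(\Omega)$, and every stationary solution $y$ of BVP (1.1)-(1.2).*

*Proof* It suffices to obtain the factor $2+C\varepsilon$ for small $\varepsilon$. Take Lipschitz functions $\eta_l\ge0$ subordinate to the charts of Lemma 2.3, with $\sum\eta_l^2=1$ on $\overline\Omega$.

In one chart, testing (2.3) with $\eta^2u$ gives
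$$\int(a\nabla(\eta u),\nabla(\eta u))=\int\eta^2u(\mu+h)+\int u^2(a\nabla\eta,\nabla\eta).$$
Since $\int\eta^2u\mu\le\|\nabla(\eta u)\|_{L^2}\,I[\eta\mu]^{1/2}$, it follows that
$$\int(a\nabla(\eta u),\nabla(\eta u))\le(1+C\varepsilon)I[\eta\mu]+K\int_B(u^2+|uh|).\tag{5.1}$$
Let $\alpha_l=1$ for interior charts and $\alpha_l=1/2$ for boundary charts. As $|\nabla y|^2\le\sum_l|\nabla(\eta_ly)|^2$, we get
$$\int_\Omega|\nabla y|^2\le(1+C\varepsilon)\sum_l\alpha_lI[\eta_l\mu_l]+K\int_\Omega(y^2+|gy|).\tag{5.2}$$

Apply Proposition 4.2 in each chart, with $\theta$ equal to $\varepsilon$ divided by the number of charts. For small $r$ this yields
$$\sum_l\alpha_lI_{0,r}[\eta_l\mu_l]\le(2+C\varepsilon)\int_{\{F(y)>r^{-c}\}}F(y)\log F(y)+Kr^c\mathcal E,\tag{5.3}$$
where now
$$\mathcal E=1+\|f(y)\|_{L^1}^2+\|y\|_{H^1}^2+\|F(y)\|_{L^1}+\|g\|_{L^2}^2.$$
Fix $r$ so that $Kr^c\le\varepsilon$. The remaining pairs satisfy $I_{r,\infty}[\eta_l\mu_l]\le Kr^{2-N}\|f(y)\|_{L^1}^2$.

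Finally, $F\le F\log^+F+e$, and for every $t>0$ we have $\|y\|_{L^2}^2\le t\|\nabla y\|_{L^2}^2+K_t\|y\|_{L^1}^2$. The last norm is bounded in Lemma 2.2. Taking $t$ small and absorbing the gradient terms gives (1.4). □

From now on, constants may depend on $F$. Under (1.5) we fix a number $q>2$ that is smaller than the lower limit there. Then $(\log\log F)'\ge2/s$ for large $s$, and hence
$$qF(s)\log^+F(s)\le s^+f(s)+K,\qquad(s^+)^2\le f(s)+K,\qquad\forall s\in\mathbb R.\tag{5.4}$$

**Theorem 5.2** *Let $\Omega$ and $F$ be as in Theorem 5.1, and assume (1.5).*

*(i) Every stationary solution of BVP (1.1)-(1.2) satisfies*
$$\|y\|_{H^1(\Omega)}\le K(\Omega,F)\big(1+\|g\|_{L^2(\Omega)}\big).$$

*(ii) Let $y_k$ be stationary solutions with data $g_k\rightharpoonup g$ in $L^2(\Omega)$. Then a subsequence converges strongly in $H^1(\Omega)$ to a stationary solution with datum $g$.*

*Proof* (i) The test function $\varphi=1$ gives $\int f(y)\le\int y^++\|g\|_{L^1}$. By (5.4), it follows that $\|f(y)\|_{L^1}\le K(1+\|g\|_{L^2})$. The test function $\varphi=y^+$, together with (5.4), gives
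$$q\int_\Omega F(y)\log^+F(y)\le\|y\|_{H^1}^2+\|g\|_{L^2}\|y\|_{L^2}+K.\tag{5.5}$$
Insert both estimates in (1.4), with $2+\varepsilon<q$, and use Young's inequality.

(ii) By (i), we may assume that $y_k\to y$ weakly in $H^1$, strongly in $L^2$ and a.e. Testing with $|y_k|$ bounds $\int|y_k|f(y_k)$, and (5.5) bounds $\int F(y_k)\log^+F(y_k)$. By Vitali's theorem, $f(y_k)\to f(y)$ and $F(y_k)\to F(y)$ in $L^1$. So $y$ is a weak solution. Put
$$D=\limsup_{k\to\infty}\|\nabla(y_k-y)\|_{L^2}^2.$$

Inequality (5.2) uses only the linear equation (2.3). It therefore applies to $y_k-y$, with $I$ understood as the squared dual norm. In each chart, $\eta\mu_k\to\eta\mu$ strongly in $L^1$ and weakly in the dual of $\dot H^1$. Hence, for fixed $r>0$,
$$I[\eta(\mu_k-\mu)]=I[\eta\mu_k]-I[\eta\mu]+o(1)\le I_{0,r}[\eta\mu_k]+o(1).$$
By (5.3), for small $r$,
$$D\le(2+C\varepsilon)\limsup_{k\to\infty}\int_{\{F(y_k)>r^{-c}\}}F(y_k)\log F(y_k)+Kr^c.$$

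Fix $t>0$. If $r$ is small, then $F(s)>r^{-c}$ implies $qF(s)\log F(s)\le(s-t)^+f(s)$. Moreover,
$$\int(y_k-t)^+f(y_k)=\int_{\{y_k>t\}}|\nabla y_k|^2+\int(y_k-g_k)(y_k-t)^+.$$
The sets $\{y_k>t\}$ have measure at most $K/t^2$, and $y_k\to y$ in $L^2$. So the upper limit in $k$ of the right side is at most $D+o(1)$ as $t\to\infty$.

Letting $r\to0$ and then $t\to\infty$, we obtain $D\le(2+C\varepsilon)D/q$. For small $\varepsilon$ this forces $D=0$. Identity (2.2) now passes to the limit. □

The local estimates also give a universal bound that needs no boundary condition.

**Corollary 5.3** *Let $N\ge2$, and let $F$ be as in Theorem 5.2. Every non-negative solution $u\in C^2(B_1)$ of $-\Delta u=f(u)$ satisfies*
$$\int_{B_{1/2}}\big(|\nabla u|^2+uf(u)\big)\,dx\le K(N,F).$$

*Proof* For $N=2$, add a variable. Test the equation with the fourth power of a cut-off function. By (5.4), this bounds $\int_{B_{3/4}}(f(u)+u^2)$ in terms of $N$ and $F$.

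Put $\omega=|\nabla u|^2+uf(u)$, and rescale a ball $B_\rho(x)\subset B_{3/4}$ to unit size. This replaces $F$ by $\rho^2F$, and $\log^+(\rho^2F)\le\log^+F$. Combine (4.5), (5.1) and (5.4) with the inequality $\int\eta^2uf(u)\le\int|\nabla(\eta u)|^2$, choosing $\varepsilon$ so that $2+C\varepsilon<q$. For every $\theta>0$ we obtain
$$\int_{B_{\rho/2}(x)}\omega\le\theta\int_{B_\rho(x)}\omega+K_\theta\rho^{-N}.$$
Let $T<\infty$ be the supremum of $\rho^N\int_{B_{\rho/2}(x)}\omega$ over all these balls. Covering $B_{\rho/2}(x)$ by $C$ balls of radius $\rho/8$ centred in it gives $T\le C\theta T+CK_\theta$. Choose $\theta$ small and cover $B_{1/2}$. □

## 6 On the sharpness of the threshold

The following example superposes many radial Trudinger–Moser concentration profiles. Their asymptotics are known (see [16]), and we derive the few estimates that are needed.

**Theorem 6.1** *Let $f(s)=se^{s^2}$ for $s\ge1$ and $f(s)=e^{3s-2}$ for $s\le1$, and let $F(s)=\int_{-\infty}^sf$. For each $N\ge2$ there are a smooth bounded convex domain $\Omega\subset\mathbb R^N$ and solutions $y_k\in C^2(\overline\Omega)$ of BVP (1.1)-(1.2), with data $g_k$, such that*
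$$\sup_k\|g_k\|_{L^p(\Omega)}<\infty\quad\text{for every }p<\infty,\qquad\|\nabla y_k\|_{L^2(\Omega)}\to\infty.$$

*Proof* *Step 1.* Let $f_0(s)=s^+e^{s^2}$. For $\gamma\ge2$, let $u=u_\gamma$ be the radial solution of $-\Delta u=f_0(u)$ in $\mathbb R^2$ with $u(0)=\gamma$. Put
$$t=\log\big(\gamma^2e^{\gamma^2}r^2/4\big),\qquad u=\gamma-\frac{w(t)}\gamma,\qquad m=w',\qquad G=e^{t-2w+w^2/\gamma^2}.$$
Then $m>0$, and $m'=(1-w/\gamma^2)G$ as long as $w\le\gamma^2$. In this range $G'=G-2mm'$, and integration gives
$$m(1-m)=G-\gamma^{-2}\int_{-\infty}^twG\,dt.\tag{6.1}$$
Hence $dm/dw\ge(1-m)(1-w/\gamma^2)$, which implies
$$m\ge1-e^{-w/2}\qquad(0<w\le\gamma^2).\tag{6.2}$$

While $w\le1$, both $m'$ and $w$ are comparable to $e^t$. So $t=O(1)$ when $w=1$. For $1\le w\le\gamma^2$, (6.2) gives $t\le w+C$, and therefore
$$G\le Ce^{-w(1-w/\gamma^2)}\le C\big(e^{-w/2}+e^{-(\gamma^2-w)/2}\big).$$
Inserting this in (6.1), we find
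$$m\le1+C\gamma^{-2}+Ce^{-(\gamma^2-w)/2}.\tag{6.3}$$

By (6.2) and (6.3), $t=\gamma^2+O(1)$ when $w=\gamma^2$. Thus $u$ vanishes at a radius comparable to $1/\gamma$. Beyond that radius, $u$ is negative and $m$ is constant. Consequently,
$$|\nabla u|\le\frac C{\gamma r},\qquad|u|\le\frac C\gamma\big(1+|\log(\gamma r)|\big),\qquad\int_{\{u>0\}}|\nabla u|^2=\frac{4\pi}{\gamma^2}\int_0^{\gamma^2}m\,dw\to4\pi.\tag{6.4}$$

*Step 2.* Let $\chi\in C_0^\infty(\mathbb R^2)$ be non-negative and equal to one near $0$. For large $\gamma$ we have $f_0(\chi u_\gamma)=\chi f_0(u_\gamma)$. By (6.4),
$$-\Delta(\chi u_\gamma)+\chi u_\gamma-f_0(\chi u_\gamma)\to0\quad\text{in }L^p(\mathbb R^2),\qquad\forall p<\infty.$$

Let $y_k(x')$ be the sum of $k$ translates of such a function, with disjoint supports in the unit disc. Choose $\gamma=\gamma_k$ so large that $\int|\nabla y_k|^2\ge k$ and that the $L^k(\mathbb R^2)$ norm of $-\Delta y_k+y_k-f_0(y_k)$ is at most one.

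Take
$$\Omega=\{(x',x'')\in\mathbb R^2\times\mathbb R^{N-2}:\ \beta(x')+|x''|^2<1\},$$
where $\beta\ge0$ is smooth and convex and vanishes exactly on the closed unit disc. Over that disc the normal to $\partial\Omega$ has no $x'$ component, so $y_k$ satisfies (1.2). Since $f-f_0$ is bounded, the data $g_k=-\Delta y_k+y_k-f(y_k)$ have the required bounds. □

**Remark 6.2** Here $sf(s)/(F(s)\log F(s))\to2$, so the strict inequality in (1.5) cannot be weakened. Nor can the factor $2+\varepsilon$ in (1.4) be replaced by a number less than 2, since the proof of Theorem 5.2(i) would then bound $y_k$.

**Remark 6.3** This $f$ is positive and strictly convex, and $F\le f$. So for $N\ge3$ the example satisfies the hypotheses of [1], Proposition 3.1. As in the proof of Theorem 5.2, $\int F(y_k)\le\int f(y_k)$ is bounded. The right side of (1.3) is therefore $O(1+\|\nabla y_k\|_{L^2})$, and (1.3) fails for large $k$.

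## 7 Conclusion

We finish with the approximation problem that motivated [1]. Let $2\le p<\infty$ and $g\in L^p(\Omega)$. Following [1], let $\Xi_\Delta$ consist of the pairs $(v,y)$ such that $v\in L^p(\Omega)$, $y$ is a weak solution with datum $v$, and $\Delta y\in L^2(\Omega)$. Let $\Lambda$ be the set of these fictitious controls $v$, and put
$$J_\tau(v,y)=\frac\tau2\|\Delta y\|_{L^2(\Omega)}^2+\frac1p\|g-v\|_{L^p(\Omega)}^p,\qquad\tau>0.$$
Under (1.5), our estimates justify this scheme on every bounded $C^{1,1}$ domain, including the case $p=2$.

**Theorem 7.1** *Under the assumptions of Theorem 5.2, each $J_\tau$ attains its minimum on $\Xi_\Delta$. Any sequence of minimizers with $\tau\to0$ has a subsequence along which*
$$v_\tau\rightharpoonup g^*\ \text{ in }L^p(\Omega),\qquad y_\tau\to y^*\ \text{ strongly in }H^1(\Omega).$$
*Here $y^*$ is a stationary solution with datum $g^*$, and $\|g-g^*\|_{L^p}\le\operatorname{dist}_{L^p}(g,\Lambda)$. In particular, $y^*$ solves BVP (1.1)-(1.2) whenever $g\in\overline\Lambda$.*

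*Proof* The pair $(-f(0),0)$ is feasible, and all feasible states are stationary by Lemma 2.2. Along a minimizing sequence, $v$ is bounded in $L^p$ and $\Delta y$ is bounded in $L^2$. Theorem 5.2(ii) and weak lower semicontinuity provide a minimizer.

Comparison with any fixed feasible pair gives
$$\limsup_{\tau\to0}\|g-v_\tau\|_{L^p}\le\operatorname{dist}_{L^p}(g,\Lambda).$$
A second application of Theorem 5.2(ii) and lower semicontinuity finishes the proof. □

## References

1. Kogut, PI, Manzo, R, Putchenko, AO: On approximate solutions to the Neumann elliptic boundary value problem with non-linearity of exponential type. Bound. Value Probl. (2016)
2. Pohozaev, SI: Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. Sov. Math. Dokl. **6**, 1408-1411 (1965)
3. Casas, E, Kavian, O, Puel, JP: Optimal control of an ill-posed elliptic semilinear equation with an exponential non linearity. ESAIM Control Optim. Calc. Var. **3**, 361-380 (1998)
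4. Cabré, X, Figalli, A, Ros-Oton, X, Serra, J: Stable solutions to semilinear elliptic equations are smooth up to dimension 9. Acta Math. **224**, 187-252 (2020)
5. Brezis, H, Merle, F: Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. Commun. Partial Differ. Equ. **16**, 1223-1253 (1991)
6. Hu, H, Wu, Q, Zou, W: A priori Dirichlet energy bounds for positive Trudinger–Moser critical points on simply connected planar domains. arXiv:2610.10086 (2026)
7. Da Lio, F: Partial regularity for stationary solutions to Liouville-type equation in dimension 3. Commun. Partial Differ. Equ. **33**, 1890-1910 (2008)
8. Fu, H, Wang, K, Wang, W, Wu, K: Small-energy regularity for stationary weak solutions of the Liouville equation. arXiv:2609.26026 (2026)
9. Astala, K: Area distortion of quasiconformal mappings. Acta Math. **173**, 37-60 (1994)
10. Chandrasekhar, S: Ellipsoidal Figures of Equilibrium. Yale University Press, New Haven (1969)
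11. Mei, L, Wei, J: A proof of the fractional Lane–Emden conjecture. arXiv:2610.10188 (2026)
12. De Philippis, G, Rindler, F: On the structure of $\mathcal A$-free measures and applications. Ann. Math. **184**, 1017-1039 (2016)
13. Arroyo-Rabasa, A, De Philippis, G, Hirsch, J, Rindler, F: Dimensional estimates and rectifiability for measures satisfying linear PDE constraints. Geom. Funct. Anal. **29**, 639-658 (2019)
14. Serre, D: Divergence-free positive symmetric tensors and fluid dynamics. Ann. Inst. Henri Poincaré, Anal. Non Linéaire **35**, 1209-1234 (2018)
15. Alvarez, O, Lasry, JM, Lions, PL: Convex viscosity solutions and state constraints. J. Math. Pures Appl. **76**, 265-288 (1997)
16. Malchiodi, A, Martinazzi, L: Critical points of the Moser–Trudinger functional on a disk. J. Eur. Math. Soc. **16**, 893-908 (2014)
17. Grisvard, P: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
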